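\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newenvironment{roadmap}{\begin{quote}\small\textbf{Roadmap.}}{\end{quote}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1.}\enspace}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\He}{\mathrm{He}}

\title{Denoising by Leading Coefficients:\\
A Short Proof of the Two-Stage Guarantee\\
for Learning a Hidden Direction in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

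\begin{document}
\maketitle

\begin{abstract}
We consider data that are Gaussian except along one hidden direction, where the
first non-Gaussian moment has even order \(k\ge4\). Wang (2026) proved that a
two-stage denoising learner improves on the Gaussian score by a fixed amount
after seeing \(O(d^{k/2}\log d)\) clean points. We give a short, self-contained
proof for the same learner under the same hypotheses.

The mean of each denoising correlation is read off from the leading coefficient
of a polynomial. Fluctuations of the spectral statistic are controlled by one
pointwise inequality and a scalar Chernoff bound on a net. Stein identities,
Mehler's formula, the count of Hermite pairings, hypercontractivity and matrix
concentration inequalities are not needed. The argument also removes the factor
\(\log d\): at failure probability \(\delta\), the spectral stage needs
\(O((d+\log(1/\delta))^{k/2})\) clean points, with any number of noisy views per
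point.
\end{abstract}

\noindent\textbf{Keywords:} diffusion models, non-Gaussian component analysis,
partial trace, sample complexity

\section{Introduction}\label{sec:intro}

A diffusion model learns its score by regressing a clean point \(X_0\) on a noisy
copy \(X_t\) \citep{vincent2011}. Suppose that \(X_0\in\R^d\) departs from an
isotropic Gaussian only along an unknown direction \(u\), and only from moment
\(k\) onwards. The best denoiser then differs from the Gaussian one only along
\(u\), which no moment of lower order reveals.

\citet{wang2026} compares several classes of learners on this problem. Under
suitable hypotheses, fixed dictionaries, kernel ridge regression and online SGD on
one unit all cost about \(d^{k-1}\). The main positive result of that paper, its
Theorem~6.8, shows that order \(d^{k/2}\log d\) clean points are enough for an
explicit two-stage learner. This learner takes an eigenvector of a matrix of
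denoising correlations, refines it by one gradient step and fits a scalar. Its
analysis rests on a Stein calculus for the denoising loss and on the theory of
Gaussian chaos. The present paper is about the following question.

\begin{quote}
\emph{Which properties of the learner's statistics does the two-stage guarantee
really use?}
\end{quote}

Two properties suffice: the terms of top degree, and a crude pointwise bound.

\subsection{Main results}

Theorem~\ref{thm:main} is the two-stage guarantee without the factor \(\log d\).
Corollary~\ref{cor:original} deduces the original statement, including its
dependence on the accuracy, the failure probability and the number of views.
Table~\ref{tab:compare} sets the two proofs side by side.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{p{2.9cm}p{5.6cm}p{5.6cm}}
\toprule
Task & \citet{wang2026} & This paper\\
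\midrule
Means & Stein--Tweedie and conditional Stein identities, Mehler's formula &
one leading coefficient (Lemma~\ref{lem:top})\\[3pt]
Variance and tails of the matrix & Hermite isometry, cycle count in a pairing
graph, scalar and vector hypercontractivity & one pointwise bound and explicit
Gaussian integrals (Lemmas~\ref{lem:envelope}, \ref{lem:mgf})\\[3pt]
Repeated views & exact variance decomposition & Jensen's inequality\\[3pt]
Operator norm & truncation, matrix Bernstein & truncation, scalar Chernoff bound,
net (Proposition~\ref{prop:conc})\\[3pt]
Sharpening, readout & Chebyshev's inequality & Chebyshev's inequality\\
\midrule
Clean points & \(O(d^{k/2}\log d)\) & \(O(d^{k/2})\)\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
Each denoising correlation used by the learner is a polynomial of degree \(k\) in
the noisy input and the residual, and it is linear in the residual. For Gaussian
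data its mean is therefore zero. For the true data, only the \(k\)-th power of the
hidden coordinate can change that mean. This gives the signal in all three steps
of the learner at once (Lemma~\ref{lem:top}).

Write \(k=2p+2\). A quadratic form of the learner's matrix is at most a constant
times \(R^pW\), where \(R\) is typically of order \(\sqrt d\) and \(W\) has
exponential tails (Lemma~\ref{lem:envelope}). Its variance is thus \(O(d^p)\), and
the natural Chernoff parameter is of order \(d^{-p}\). A parameter this small
allows us to truncate \(R\) at order \(d\), far above its typical size. The
truncation then fails with probability exponentially small in \(d\), and a union
bound over a net finishes the estimate with no logarithmic loss
(Proposition~\ref{prop:conc}).

\subsection{Related work}

\paragraph{The two-stage learner.}
The learner and the theorem are due to \citet{wang2026}, and we know of no other
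proof. We keep several ideas from that paper: the independence of input and
residual for Gaussian data, the change of measure by Cauchy--Schwarz, and the use
of Chebyshev's inequality after the spectral stage. Our sharpening argument is
essentially the original one, and our readout argument is a shortened version of
the original. For \(k=4\) and one view, the proof of Theorem~6.4 there also
compares low-order moments with Gaussian ones and truncates the variables that
enter our \(R\), before applying matrix Bernstein. No result of that paper is
assumed below.

\paragraph{Reweighted covariance matrices.}
Partial traces, and covariance matrices weighted by a centered squared norm,
appear in \citet{hopkins2016}. \citet{tan2018} analyse exponentially reweighted
covariances for non-Gaussian component analysis by a net argument.
\citet[Appendix~G.5]{dudeja2022} study a polynomially reweighted covariance of
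clean data at general even order. The closest precedent for our concentration
step is \citet[proof of Lemma~3.1]{davis2021}, who treat a fourth-order matrix of
this type by truncation, a net and a scalar Bernstein inequality. That scheme is
not new here, and neither is the moment matching behind Lemma~\ref{lem:top}. What
we add is the reduction of the denoising statistic, for every even \(k\) and any
number of views, to a form in which a few lines of the scheme suffice.

\paragraph{Single-index models.}
\citet{damian2024} use the partial trace of the Hermite tensor to learn Gaussian
single-index models from order \(d^{k/2}\) samples, also with no logarithm. Their
concentration argument invokes the universality theory of
\citet{brailovskaya2024}. The radial form~\eqref{eq:radial} of the partial trace is
known, with Laguerre polynomials as coefficients, and is used in that setting as
well. We derive the little that we need of it.

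\section{Setting and learner}\label{sec:setting}

\subsection{Data, denoisers and risk}

Fix \(d\ge2\), \(\sigma_0>0\) and an even integer \(k=2p+2\ge4\), which is called
\(k^\ast\) in \citet{wang2026}. Throughout, \(\xi\sim N(0,1)\).

\begin{assumption}[Covariance-matched hidden direction]\label{ass:model}
For a unit vector \(u\), the clean data are \(X_0=uZ+\sigma_0(I-uu^\top)G_0\), with
\(G_0\sim N(0,I_d)\) independent of the scalar \(Z\). The moments of \(Z/\sigma_0\)
and \(\xi\) agree below order \(k\), and
\(\kappa=\E(Z/\sigma_0)^k-\E\xi^k\ne0\). The law of \(Z/\sigma_0\) has a density
\(r_0\) with respect to \(N(0,1)\), and \(1+\chi^2=\E\,r_0(\xi)^2<\infty\).
\end{assumption}

Here \(\kappa\) is the normalized \(k\)-th cumulant, and the last condition makes
all moments of \(Z\) finite. Fix \(t>0\) and set
\[
 a=e^{-t},\qquad h=1-e^{-2t},\qquad \bar\sigma^2=a^2\sigma_0^2+h .
\]
A \emph{view} of \(X_0\) is \(X_t=aX_0+\sqrt h\,G\) with fresh noise
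\(G\sim N(0,I_d)\). The optimal denoiser is \(m_t(X_t)=\E[X_0\mid X_t]\). Let \(Q\)
denote the \emph{Gaussian null}, in which \(Z\sim N(0,\sigma_0^2)\). Its denoiser
\(m^Q_t(X_t)=a\sigma_0^2X_t/\bar\sigma^2\) is the baseline, whose excess risk on the
true data is \(B=\E|m_t(X_t)-m_t^Q(X_t)|^2\). Expectations without a subscript
refer to the true data. The \emph{score risk} of a fitted denoiser \(\widehat m\) is
\[
 \mathcal R(\widehat m)=(a/h)^2\,
 \E\bigl[\,|\widehat m(X_t)-m_t(X_t)|^2\bigm|\text{training points and views}\bigr],
\]
where \(X_t\) is an independent test point.

\subsection{Input and residual coordinates}

Put \(\lambda=a\sigma_0/\bar\sigma\), \(\mu=\sqrt h/\bar\sigma\) and
\(\rho=\sigma_0\mu\), so that \(\lambda^2+\mu^2=1\). With \(x=X_0/\sigma_0\), the
normalized input and residual of a view are
\begin{equation}\label{eq:coords}
 y=\frac{X_t}{\bar\sigma}=\lambda x+\mu G,\qquad
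 z=\frac{X_0-m^Q_t(X_t)}{\rho}=\frac{x-\lambda y}{\mu}=\mu x-\lambda G .
\end{equation}
The map \((x,G)\mapsto(y,z)\) is orthogonal. Hence \(y\) and \(z\) are independent
\(N(0,I_d)\) vectors under \(Q\). The strength of the signal will be
\[
 \gamma=\kappa\,\mu\,\lambda^{k-1}\ne0 .
\]

\paragraph{Averages over views.}
Take \(n\) independent clean points with \(r\in\{1,2,\dots,\infty\}\) views each.
For a function \(F(y,z)\), let \(F^{(i)}\) be its average over the views of point
\(i\); when \(r=\infty\) this means its conditional expectation given that point.
Write \(\overline F=\frac1n\sum_iF^{(i)}\). The \(F^{(i)}\) are independent with mean
\(\E F\), and Jensen's inequality gives \(\E\Phi(F^{(i)})\le\E\Phi(F)\) for convex
\(\Phi\). So for every \(r\),
\begin{equation}\label{eq:jensen}
 \E|\overline F-\E F|^2\le\frac{\E|F|^2}{n},\qquad
 \E\,e^{n\theta\overline F}\le\bigl(\E\,e^{\theta F}\bigr)^n ,
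\end{equation}
the first for scalar or vector \(F\), the second for scalar \(F\) and
\(\theta\in\R\). We use nothing else about repeated views.

\subsection{The two-stage learner}\label{sec:learner}

Let \(\He_j\) be the monic Hermite polynomial of degree \(j\) for \(N(0,1)\), and
abbreviate \(H=\He_{k-1}\), an odd polynomial. With
\(\varphi(y)=e^{-|y|^2/2}\), the Hermite tensor of even order \(k\) is
\(\varphi^{-1}\nabla^k\varphi\), which equals \(y^{\otimes k}\) plus terms of lower
degree. Contracting \(p\) pairs of its indices gives the \emph{partial trace}
\begin{equation}\label{eq:Mp}
 M_p(y)=\varphi^{-1}\nabla^2\Delta^p\varphi
 =|y|^{2p}\,yy^\top+\text{terms of lower degree},
\end{equation}
where \(\nabla^2\) is the Hessian and \(\Delta\) the Laplacian. The statistic of one
view is the symmetric matrix
\[
 Y(y,z)=\frac1k\,(z^\top\nabla_y)\,M_p(y).
\]
The learner draws three independent samples of \(n_1\), \(n_2\) and \(n_3\) clean
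points, with \(r\), \(r_2\) and one view per point respectively. Step \(j\) averages
over sample \(j\).
\begin{enumerate}[leftmargin=*]
\item \emph{Geometry.} Take a unit eigenvector \(\widehat w_1\) of \(\overline Y\)
for an eigenvalue of largest absolute value.
\item \emph{Sharpening.} Compute
\(\widehat v=\overline{z\,H(\widehat w_1^\top y)}\) and
\(\widehat w=\widehat v/|\widehat v|\).
\item \emph{Readout.} Let \(\widehat b\) minimize
\(\overline{|z-b\,H(\widehat w^\top y)\,\widehat w|^2}\) over \(b\in\R\), and return
\(\widehat m(X_t)=m^Q_t(X_t)+\rho\,\widehat b\,H(\widehat w^\top y)\,\widehat w\).
\end{enumerate}
This is the learner of \citet[Section~6.5]{wang2026} written in the
coordinates~\eqref{eq:coords}. The matrix, vector and coefficient there are
\((\lambda/\mu)\overline Y\), \(\rho\widehat v\) and \(\rho\sqrt{(k-1)!}\,\widehat b\),
so \(\widehat w_1\), \(\widehat w\) and \(\widehat m\) are the same. The benchmark is
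also the same, namely the gain of the best readout at the true direction:
\begin{equation}\label{eq:Gstar}
 G_\ast=\frac{h^2}{a^2\bar\sigma^2}\,\frac{\bigl(\E\,\He_k(u^\top y)\bigr)^2}{D_\ast},
 \qquad D_\ast=\E\,H(u^\top y)^2 .
\end{equation}

\section{Leading terms give the signal, and an envelope bounds the noise}
\label{sec:lemmas}

\subsection{The signal}

\begin{lemma}[Leading-coefficient rule]\label{lem:top}
Let \(F(y,z)\) be a polynomial of total degree at most \(k\), and let \(F_k\) be its
homogeneous part of degree \(k\). Then
\[
 \E F=\E_QF+\kappa\,F_k(\lambda u,\mu u).
\]
In particular, for every unit vector \(w\),
\begin{equation}\label{eq:means}
 \E Y=\gamma\,uu^\top,\qquad
 \E\bigl[z\,H(w^\top y)\bigr]=\gamma\,(w^\top u)^{k-1}u,\qquad
 G_\ast=\frac{\rho^2\gamma^2}{D_\ast}.
\end{equation}
\end{lemma}

The lower-order terms of \(M_p\) and \(H\) play no part in the first two
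identities. They are multiplied by the residual, which already centers them.

\subsection{The noise}

For a unit vector \(v\), define
\[
 T=|y|^2-d,\qquad R=\max\bigl\{\sqrt d,\ |T|,\ |y^\top z|\bigr\},\qquad
 W_v=1+(v^\top y)^2+(v^\top z)^2 .
\]

\begin{lemma}[Envelope]\label{lem:envelope}
There is a constant \(K\), depending only on \(k\), such that
\(|v^\top Y(y,z)\,v|\le K R^pW_v\) for all \(y,z\in\R^d\) and all unit \(v\).
\end{lemma}

\begin{lemma}[Exponential moments]\label{lem:mgf}
For every unit \(v\) and \(0\le s\le\frac18\),
\[
 \E\,e^{W_v/8}\le3\sqrt{1+\chi^2},\qquad
 \E\,e^{sR}\le3\sqrt{1+\chi^2}\;e^{4s^2d}.
\]
\end{lemma}

Taking \(s=1/(8\sqrt d)\), we see that every fixed moment of \(W_v\) and of
\(R/\sqrt d\) is bounded in terms of \(\chi^2\), uniformly in \(v\) and \(d\).

\section{The two-stage learner succeeds with \texorpdfstring{\(O(d^{k/2})\)}{O(d\^{}(k/2))}
clean points}\label{sec:main}

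\begin{proposition}[Concentration of the spectral statistic]\label{prop:conc}
Under Assumption~\ref{ass:model} there is \(C=C(k,\chi^2)\) with the following
property. Let \(\eta,\delta\in(0,1]\) and
\(n\ge C\eta^{-2}(d+\log(1/\delta))^{k/2}\). Then, for \(n\) clean points and any
number of views,
\[
 \Prob\bigl(\|\overline Y-\gamma\,uu^\top\|_{\mathrm{op}}>4\eta\bigr)\le\delta .
\]
\end{proposition}

\begin{theorem}[Two-stage guarantee]\label{thm:main}
Under Assumption~\ref{ass:model} there is \(C_\ast=C_\ast(k,\chi^2,|\gamma|)\) with
the following property. Let \(\varepsilon,\delta\in(0,\frac12)\) and
\(r,r_2\in\{1,2,\dots,\infty\}\), and suppose that
\[
 n_1\ge C_\ast\Bigl(d+\log\frac1\delta\Bigr)^{k/2},\qquad
 n_2\ge\frac{C_\ast d}{\delta\varepsilon},\qquad
 n_3\ge\frac{C_\ast}{\delta\varepsilon}.
\]
Then, with probability at least \(1-3\delta\),
\begin{equation}\label{eq:conclusion}
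 \sin^2\angle(\widehat w_1,u)\le\tfrac14,\qquad
 \sin^2\angle(\widehat w,u)\le\varepsilon,\qquad
 \mathcal R(\widehat m)\le(a/h)^2\bigl[B-(1-\varepsilon)G_\ast\bigr].
\end{equation}
\end{theorem}

\begin{corollary}[{\citealp[Theorem~6.8]{wang2026}}]\label{cor:original}
Let Assumption~\ref{ass:model} hold and put
\(\iota_t=a^2\sigma_0^2/(hk\lambda^{2k})\). There are \(C_1,\dots,C_4\), depending
only on \(k,t,\sigma_0,\kappa\) and \(\chi^2\), such that for
\(\varepsilon,\delta\in(0,\frac12)\) the bounds~\eqref{eq:conclusion} hold with
probability at least \(1-3\delta\) whenever \(n_2\ge C_3d/(\delta\varepsilon)\),
\(n_3\ge C_4/(\delta\varepsilon)\) and
\[
 n_1\ge C_1\Bigl(1+\frac{\iota_t-1}r\Bigr)d^{k/2}\log\frac{4d}\delta
 +C_2\,d^{(k+2)/4}\log^{k/2+1}\frac{n_1d}\delta .
\]
\end{corollary}

The original statement lets its constants depend on all five of these
parameters, and in addition on \(G_\ast\) and on further moments of \(Z\).

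\section{Discussion}

The two-stage guarantee uses very little of the Hermite structure of the partial
trace. The proof sees only the leading term \(|y|^{2p}yy^\top\) and the bound of
Lemma~\ref{lem:envelope}. For instance, it applies without change if \(M_p(y)\) is
replaced by \((|y|^2-d)^p\,yy^\top\). For \(k=4\), Theorem~\ref{thm:main} lowers the
upper bound in the separation of \citet[Corollary~6.9]{wang2026} from
\(O(d^2\log d)\) to \(O(d^2)\) clean points.

The longer calculation has other uses. Jensen's inequality shows that extra views
never weaken our bounds, but it does not measure their benefit. The exact null
variance in \citet[Theorem~6.5]{wang2026} does, and it yields constants that are
uniform in the diffusion time. That is a separate statement from the two-stage
theorem, whose constants depend on \(t\), and we do not reprove it. We also do not
revisit the lower bounds of that paper.

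\appendix

\section*{Guide to the appendices}

Appendix~\ref{app:lemmas} proves the three lemmas, each independently of the
others. Appendix~\ref{app:main} derives from them the proposition, the theorem and
the corollary, in that order. The letter \(C\) denotes a constant that may change
from one occurrence to the next and never depends on \(d\), the sample sizes, the
numbers of views, \(\eta\), \(\varepsilon\) or \(\delta\).

\section{Proofs for Section~\ref{sec:lemmas}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:top} (leading-coefficient rule)}

Let \(s=u^\top x=Z/\sigma_0\). By~\eqref{eq:coords},
\((y,z)=s\,(\lambda u,\mu u)+V\), where \(V\) is independent of \(s\) and has the
same law for the true data as under \(Q\). For fixed \(V\), the function \(F\) is a
polynomial in \(s\) of degree at most \(k\), and its coefficient of \(s^k\) is
\(F_k(\lambda u,\mu u)\). The two laws of \(s\) have the same moments below order
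\(k\), and their \(k\)-th moments differ by \(\kappa\). This proves the rule.

The entries of \(Y\) and of \(zH(w^\top y)\) are linear in \(z\), so their means under
\(Q\) vanish. By~\eqref{eq:Mp}, their parts of degree \(k\), evaluated at
\((\lambda u,\mu u)\), are
\[
 \frac1k\frac{d}{d\theta}\Big|_{\theta=0}(\lambda+\theta\mu)^k\,uu^\top
 =\mu\lambda^{k-1}uu^\top
 \qquad\text{and}\qquad \mu\lambda^{k-1}(w^\top u)^{k-1}u .
\]
This gives the first two identities. The rule also gives
\(\E\,\He_k(u^\top y)=\kappa\lambda^k\). Since \(h\lambda/(a\bar\sigma)=\rho\mu\), the
third identity follows from~\eqref{eq:Gstar}. \qed

\subsection{Proof of Lemma~\ref{lem:envelope} (envelope)}

For a polynomial \(q=q(T)\), two differentiations give
\begin{equation}\label{eq:hessian}
 \varphi^{-1}\nabla^2(q\varphi)=(q-4q'+4q'')\,yy^\top-(q-2q')\,I .
\end{equation}
Take the trace and use \(|y|^2=T+d\). The two terms \(\pm d\,q\) cancel, leaving
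\begin{equation}\label{eq:laplacian}
 \varphi^{-1}\Delta(q\varphi)=Tq-(4T+2d)\,q'+4(T+d)\,q'' .
\end{equation}
Treat \(d\) as a second variable and give the monomial \(T^id^j\) the \emph{weight}
\(i+2j\). Differentiation in \(T\) lowers the weight by one,
so~\eqref{eq:laplacian} raises it by at most one. Starting from \(q=1\),
apply~\eqref{eq:laplacian} \(p\) times and then~\eqref{eq:hessian}. We obtain
\begin{equation}\label{eq:radial}
 M_p(y)=\alpha\,yy^\top-\beta\,I ,
\end{equation}
where \(\alpha\) and \(\beta\) are polynomials in \((T,d)\) of weight at most \(p\),
with coefficients determined by \(k\). Since \(R\ge\max\{1,|T|,\sqrt d\}\), we have
\(|\alpha|\le CR^p\) and \(|\alpha'|,|\beta'|\le CR^{p-1}\) with \(C=C(k)\).
Differentiating~\eqref{eq:radial} along \(z\) gives
\[
 k\,v^\top Yv=2(y^\top z)\bigl[\alpha'\,(v^\top y)^2-\beta'\bigr]
 +2\alpha\,(v^\top y)(v^\top z).
\]
Each term is at most \(CR^pW_v\) in absolute value, because \(|y^\top z|\le R\).
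\qed

\subsection{Proof of Lemma~\ref{lem:mgf} (exponential moments)}

Under \(Q\) we have \(\E_Qe^{W_v/4}=2e^{1/4}\le6\). For \(|s|\le\frac14\),
\[
 \E_Qe^{sT}=\Bigl(\frac{e^{-2s}}{1-2s}\Bigr)^{d/2}\le e^{2s^2d},\qquad
 \E_Qe^{s\,y^\top z}=(1-s^2)^{-d/2}\le e^{2s^2d},
\]
by the inequality \(-\log(1-\theta)\le\theta+\theta^2\) for
\(|\theta|\le\frac12\). Also \(e^{s\sqrt d}\le e^{1/8}e^{2s^2d}\). Since \(R\) is the
largest of \(\sqrt d\), \(\pm T\) and \(\pm y^\top z\), adding five terms gives
\(\E_Qe^{sR}\le6e^{2s^2d}\) for \(0\le s\le\frac14\).

The true law of \((x,G)\) has density \(r_0(u^\top x)\) with respect to \(Q\). By
Cauchy--Schwarz, \(\E F\le\sqrt{1+\chi^2}\,(\E_QF^2)^{1/2}\) for every \(F\ge0\).
Apply this to \(F=e^{W_v/8}\) and to \(F=e^{sR}\) with \(0\le s\le\frac18\). \qed

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:conc} (concentration)}

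\begin{roadmap}
We split one quadratic form according to the size of \(R\). A Chernoff bound
handles the main part (Step~1) and Chebyshev's inequality the remainder (Step~2).
Both failure probabilities are small enough for a union bound over a net
(Step~3).
\end{roadmap}

Constants in this proof depend only on \(k\) and \(\chi^2\). Put
\(N=4d+\log(1/\delta)\). Since \(k/2=p+1\), the hypothesis lets us assume that
\(n\eta^2/N^{p+1}\) exceeds any given constant. Fix a unit vector \(v\) and write
\[
 f=v^\top Yv=f_1+f_2,\qquad f_1=f\,\mathbf 1\{R\le17N\}.
\]
Lemmas~\ref{lem:envelope} and~\ref{lem:mgf} give
\begin{equation}\label{eq:fourth}
 (\E f^4)^{1/2}\le K^2\bigl(\E R^{8p}\;\E W_v^8\bigr)^{1/4}\le Cd^p\le CN^p .
\end{equation}

\step{Step 1: the truncated part}
Let \(|\theta|\le1/(16K(17N)^p)\), so that \(|\theta f_1|\le W_v/16\) by
Lemma~\ref{lem:envelope}. Use \(e^s\le1+s+s^2e^{|s|}\), Cauchy--Schwarz,
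\eqref{eq:fourth} and Lemma~\ref{lem:mgf}:
\[
 \E\,e^{\theta f_1}
 \le1+\theta\,\E f_1+\theta^2(\E f^4)^{1/2}\bigl(\E\,e^{W_v/8}\bigr)^{1/2}
 \le\exp\bigl(\theta\,\E f_1+C_0\theta^2N^p\bigr).
\]
Enlarge the constant so that \(C_0\ge8K\cdot17^p\). As \(\eta\le1\), the values
\(\theta=\pm\eta/(2C_0N^p)\) are then allowed. Markov's inequality
and~\eqref{eq:jensen} yield
\[
 \Prob\bigl(|\overline{f_1}-\E f_1|>\eta\bigr)
 \le2\exp\Bigl(-\frac{n\eta^2}{4C_0N^p}\Bigr)\le2e^{-N}.
\]

\step{Step 2: the remainder}
Lemma~\ref{lem:mgf} with \(s=\frac18\) gives
\(\Prob(R>17N)\le Ce^{d/16-17N/8}\le Ce^{-2N}\). By~\eqref{eq:jensen},
Cauchy--Schwarz and~\eqref{eq:fourth},
\[
 \Prob\bigl(|\overline{f_2}-\E f_2|>\eta\bigr)
 \le\frac{(\E f^4)^{1/2}\,\Prob(R>17N)^{1/2}}{n\eta^2}
 \le\frac{CN^p}{n\eta^2}\,e^{-N}\le e^{-N}.
\]

\step{Step 3: the net}
Let \(E=\overline Y-\gamma uu^\top\). By~\eqref{eq:means},
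\(v^\top Ev=\overline f-\E f\), so \(\Prob(|v^\top Ev|>2\eta)\le3e^{-N}\). We finish
with the usual net argument \citep[Chapter~4]{vershynin2018}. A maximal
\(\frac14\)-separated subset \(\mathcal N\) of the unit sphere has at most \(9^d\)
points, by comparing volumes. Every unit \(w\) is within \(\frac14\) of some
\(v\in\mathcal N\), and then
\[
 |w^\top Ew-v^\top Ev|=|(w-v)^\top E\,(w+v)|\le\tfrac12\|E\|_{\mathrm{op}} .
\]
Hence \(\|E\|_{\mathrm{op}}\le2\max_{v\in\mathcal N}|v^\top Ev|\), and
\(\Prob(\|E\|_{\mathrm{op}}>4\eta)\le3\cdot9^de^{-4d}\,\delta\le\delta\). \qed

\subsection{Proof of Theorem~\ref{thm:main} (two-stage guarantee)}

\begin{roadmap}
Proposition~\ref{prop:conc} gives a direction with constant overlap. The two later
steps estimate a vector and two scalars, for which second moments suffice. The
gain is quadratic in the readout coefficient, so an error of order \(\sqrt\tau\) in
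that coefficient costs only order \(\tau\).
\end{roadmap}

Constants may now depend on \(|\gamma|\) as well. Put \(\tau=c\,\varepsilon\), where
the constant \(c\in(0,1)\) is fixed at the end; no constant \(C\) depends on \(c\). By
Lemma~\ref{lem:mgf}, each fixed moment of \(v^\top y\) and \(v^\top z\) is at most
\(C\), for every unit \(v\).

\step{Stage 1}
Apply Proposition~\ref{prop:conc} with \(\eta=\min\{1,|\gamma|/12\}\). With
probability at least \(1-\delta\) we have \(\overline Y=\gamma uu^\top+E\) with
\(\|E\|_{\mathrm{op}}\le|\gamma|/3\). The eigenvalue \(\ell\) of \(\widehat w_1\) then
satisfies \(|\ell|=\|\overline Y\|_{\mathrm{op}}\ge2|\gamma|/3\). Projecting
\(\ell\widehat w_1=\overline Y\widehat w_1\) onto \(u^\perp\) gives
\(|\ell|\sin\angle(\widehat w_1,u)\le\|E\|_{\mathrm{op}}\). Therefore
\(\sin\angle(\widehat w_1,u)\le\frac12\).

\step{Stage 2}
Condition on such a \(\widehat w_1\). By~\eqref{eq:means}, \(\E\widehat v\) is a
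multiple of \(u\), and \(|\E\widehat v|^2\ge\gamma^2(3/4)^{k-1}\). Moreover
\(\E|zH(\widehat w_1^\top y)|^2=\sum_{j\le d}\E[z_j^2H(\widehat w_1^\top y)^2]\le Cd\).
So~\eqref{eq:jensen} gives
\begin{equation}\label{eq:fail2}
 \Prob\bigl(|\widehat v-\E\widehat v|^2>\tau\,|\E\widehat v|^2\bigr)
 \le\frac{Cd}{n_2\tau}.
\end{equation}
Outside this event \(\widehat v\ne0\). The distance from \(\E\widehat v\) to the line
\(\R\widehat v\) equals \(|\E\widehat v|\sin\angle(\widehat w,u)\) and is at most
\(|\widehat v-\E\widehat v|\). Hence \(\sin^2\angle(\widehat w,u)\le\tau\le\varepsilon\).

\step{Stage 3}
Condition on such a \(w=\widehat w\). Because \(H\) is odd, the output does not change
if \(w\) is replaced by \(-w\). We may thus assume \(m=w^\top u\ge0\), and then
\(1-m\le1-m^2\le\tau\). Let
\[
 A=\E\bigl[(w^\top z)H(w^\top y)\bigr],\qquad D=\E\,H(w^\top y)^2 .
\]
By~\eqref{eq:means}, \(A=\gamma m^k\). The variable \(w^\top y\) has the law of
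\(m\,u^\top y+\sqrt{1-m^2}\,\xi\) with \(\xi\) independent of \(y\), and odd powers of
\(\xi\) have mean zero. So \(D\) is a polynomial in \(m\) of degree at most \(2k-2\),
with coefficients bounded by \(C\) and value \(D_\ast\) at \(m=1\). Consequently
\begin{equation}\label{eq:population}
 |A-\gamma|+|D-D_\ast|\le C\tau,\qquad \gamma^2\le D_\ast\le C .
\end{equation}
The lower bound on \(D_\ast\) is Cauchy--Schwarz, applied to
\(\gamma=\E[(u^\top z)H(u^\top y)]\) with \(\E(u^\top z)^2=1\).

Let \(\widehat A\) and \(\widehat D\) be the empirical versions of \(A\) and \(D\) on the
third sample. By~\eqref{eq:jensen},
\begin{equation}\label{eq:fail3}
 \Prob\bigl(|\widehat A-A|+|\widehat D-D|>\sqrt\tau\bigr)\le\frac C{n_3\tau}.
\end{equation}
Outside this event, \(|\widehat A-\gamma|+|\widehat D-D_\ast|\le C\sqrt\tau\). For small
\(c\) this forces \(\widehat D\ge\gamma^2/2\). The least-squares coefficient is then
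\(\widehat b=\widehat A/\widehat D\), and it satisfies
\(|\widehat b-\gamma/D_\ast|\le C\sqrt\tau\) and \(|\widehat b|\le C\).

Since \(m_t(X_t)-m^Q_t(X_t)=\rho\,\E[z\mid y]\), expanding the square gives
\[
 \mathcal R(\widehat m)=(a/h)^2\bigl[B-\rho^2\bigl(2\widehat bA-\widehat b^2D\bigr)\bigr].
\]
By~\eqref{eq:population},
\[
 2\widehat bA-\widehat b^2D
 \ge2\widehat b\gamma-\widehat b^2D_\ast-C\tau
 =\frac{\gamma^2}{D_\ast}-D_\ast\Bigl(\widehat b-\frac\gamma{D_\ast}\Bigr)^2-C\tau
 \ge(1-C\tau)\frac{\gamma^2}{D_\ast}.
\]

\step{Choice of constants}
Fix \(c\) so small that \(\widehat D\ge\gamma^2/2\) above and \(C\tau\le\varepsilon\) in
the last expression. Since \(G_\ast=\rho^2\gamma^2/D_\ast\), this gives the risk bound
in~\eqref{eq:conclusion}. Finally take \(C_\ast\) so large that
Proposition~\ref{prop:conc} applies in Stage~1 and that~\eqref{eq:fail2}
and~\eqref{eq:fail3} are each at most \(\delta\). The three failure probabilities sum
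to at most \(3\delta\). \qed

\subsection{Proof of Corollary~\ref{cor:original} (the original statement)}

The number \(1/\iota_t=k\mu^2\lambda^{2k-2}\) is one term in the binomial expansion of
\((\lambda^2+\mu^2)^k=1\), so \(\iota_t\ge1\). Both logarithms in the hypothesis on
\(n_1\) are at least \(\max\{1,\log(1/\delta)\}\), because \(d\ge2\) and
\(\delta<\frac12\). With \(C_1=C_2=2^{k/2}C_\ast\), that hypothesis implies
\[
 n_1\ge2^{k/2}C_\ast\Bigl(d^{k/2}+\log^{k/2}\frac1\delta\Bigr)
 \ge C_\ast\Bigl(d+\log\frac1\delta\Bigr)^{k/2}.
\]
Take \(C_3=C_4=C_\ast\) and apply Theorem~\ref{thm:main}. The constants have the
stated dependence because \(\gamma\) is a function of \(k,t,\sigma_0\) and \(\kappa\).
\qed

\end{document}
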